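# What can be learned about latent communities in edge exchangeable models: identifiability and efficient estimation of power-law parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Interaction networks often consist of latent communities, each with its own power law. The block vertex components model (B-VCM) of Zhang and Dempsey describes such networks. We determine which of its parameters can be learned from one growing network, and how accurately, for any number of communities. A function of the parameters can be estimated consistently only if it depends on an explicit *signature*, and the signature itself can be estimated. In particular, a community cannot be detected if another has the same connection profile and more than twice its power-law parameter. Away from this threshold, we construct asymptotically normal estimators of the learnable power-law parameters and prove that their variance is optimal, including the constant. For generic parameters and $m$ interactions, the largest power-law parameter is estimated as accurately as if the communities were observed. Every other parameter $\alpha_b$ has optimal error of order $(m/\log m)^{-\alpha_b/2}$, so its efficiency relative to observed communities tends to zero. We also prove a Bernstein–von Mises theorem, in probability under the prior predictive law, and generic consistency of marginal likelihood selection of the number of communities.

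***Keywords—*** Edge Exchangeable Model, Community Detection, Power-law Degree Distribution, Identifiability, Asymptotic Efficiency, Bernstein–von Mises Theorem

## 1 Introduction

Online platforms record social life as a stream of interactions, such as one user commenting on another's post. Edge exchangeable models [8] take these interactions as the units of observation. They reproduce the sparsity and heavy-tailed degrees found in such data.

Zhang and Dempsey [20] added latent node-level communities to this framework. In their B-VCM, block $b$ has a power-law parameter $\alpha_b\in(0,1)$, which we call its *exponent*, and contributes about $m^{\alpha_b}$ of the vertices seen in $m$ interactions. They set two goals: recovering the blocks and estimating their exponents. For the first they prove a misclassification bound for two blocks with equal exponents. The second, and the choice of the number of blocks, they study by simulation.

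The second goal cannot be reduced to the first. Most of the information about a power law lies in vertices of small degree, whose labels remain uncertain. When the exponents differ, one block outnumbers another by a power of $m$, so even a tiny rate of misclassification overwhelms the smaller block. This paper gives an estimation theory that accounts for this uncertainty exactly.

### 1.1 Relevant Prior Work

With one block, or with observed labels, the problem is that of estimating the discount parameter of an Ewens–Pitman partition. Koriyama, Matsuda and Komaki [12] found the limit law of the maximum likelihood estimator, which has rate $m^{-\alpha/2}$. Bayesian and misspecified versions appear in [5, 11]. The concentration parameter $\theta$ cannot be estimated consistently [12, 16].

For stochastic block models with sufficiently large degrees, latent labels cost nothing asymptotically [6]. That conclusion fails here. Our estimator fits a Poisson mixture to neighbourhood counts, an idea used in pseudo-likelihood methods [3] and degree profiling [1]. Its first step clusters the vertices of high degree. Wang and Wang [19] prove recovery of such vertices in preferential attachment networks, and we need only a crude statement of that kind.

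The threshold of one half has a precedent in the work of Aït-Sahalia and Jacod [2]. They show that a secondary Blumenthal–Getoor index of a Lévy process is identifiable exactly when it is at least half the leading index; see [15] for rates. We use the same Hellinger calculation. It does not suffice by itself, because the total frequency of each block is fixed in the B-VCM, so the frequencies are not a Poisson process.

### 1.2 Outline and main contributions

1. Theorem 2.3 identifies the maximal consistently estimable function of the B-VCM parameters, with the number of blocks unknown.
2. Section 3.1 constructs estimators of the exponents. Theorem 3.1 proves their asymptotic normality and computes their variances.
3. Theorem 3.3 shows that the posterior is asymptotically normal with the same centre and variance, and that no estimator improves on this variance.
4. Corollary 3.4 justifies marginal likelihood selection of the number of blocks.

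Section 4 discusses the scope of the results. The theorems are proved in the Appendix.

## 2 Block Edge Exchangeable Model

### 2.1 Motivating Example

The simulations in [20] use two equally active blocks, in which a comment stays within the poster's block with probability $\delta$. Suppose $\alpha_1<\alpha_2$. The best possible error for $\alpha_1$ is as follows. The first row is known [12], and the others follow from our results.

| Setting | Optimal error |
|---|---|
| Labels observed | $m^{-\alpha_1/2}$ |
| Labels latent, $\delta\ne1/2$ | $(m/\log m)^{-\alpha_1/2}$ |
| Labels latent, $\delta=1/2$, $\alpha_1>\alpha_2/2$ | $m^{-(\alpha_1-\alpha_2/2)}$ |
| Labels latent, $\delta=1/2$, $\alpha_1<\alpha_2/2$ | no consistent estimator |

In the second row, if $v_1$ vertices of block 1 have appeared, the optimal variance is asymptotic to
$$
\frac{\alpha_1^2\,\Gamma(1-\alpha_1)}{v_1}\left\{\frac{(\alpha_2-\alpha_1)\log m}{(2\delta-1)\log\frac{\delta}{1-\delta}}\right\}^{\alpha_1}.
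$$
The third row shows that a community can be detected even when connectivity carries no signal.

The last row explains a failure in Table 2 of [20]. With $\delta=1/2$ and exponents $(0.1,0.9)$, $(0.2,0.8)$ and $(0.3,0.7)$, the reported posterior means of $\alpha_1$ are $0.627$, $0.624$ and $0.613$. All three settings lie in the region where more data cannot identify $\alpha_1$.

### 2.2 Notations and Data

A parameter is $\psi=(K,Q,\alpha,\theta)$. Here $Q$ is a $K\times K$ matrix of positive numbers with sum one, $0<\alpha_b<1$, and $\theta_b>-\alpha_b$. In the notation of [20], $Q_{ab}=\pi_a\mathcal B(a,b)$.

Draw independent frequencies $f^{(b)}\sim\mathrm{GEM}(\alpha_b,\theta_b)$ for the vertices of each block. Given these, the interactions are independent. Each goes from vertex $i$ of block $a$ to vertex $i'$ of block $b$ with probability
$$
Q_{ab}\,f^{(a)}_i f^{(b)}_{i'}.
$$
We observe $\mathbf Y_m$, the first $m$ interactions, with vertices named in order of appearance and without block labels. The law of the infinite network is $P_\psi$.

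Each interaction has two *endpoints*. Vertex $i$ has block $z_i$ and degree $d_i$, its number of endpoints in $\mathbf Y_m$. Block $b$ has $n_b$ endpoints and $v_b$ observed vertices. Put $\mu_b=\sum_a(Q_{ab}+Q_{ba})$ and $\alpha_\star=\max_b\alpha_b$. Almost surely, $n_b/m\to\mu_b$ and $v_b/m^{\alpha_b}\to S_b$ for a random $S_b\in(0,\infty)$ [16, Theorem 3.8].

**Definition 2.1 (Twins and classes).** Blocks $b$ and $b'$ are *twins* if $Q_{ba}/\mu_b=Q_{b'a}/\mu_{b'}$ and $Q_{ab}/\mu_b=Q_{ab'}/\mu_{b'}$ for every $a$. The equivalence classes of this relation are called *classes*.

For a class $C$, put $\mu_C=\sum_{b\in C}\mu_b$ and $\beta_C=\max_{b\in C}\alpha_b$. The *share* of $b\in C$ is $w_b=\mu_b/\mu_C$. Let $\bar Q_{CC'}$ be the sum of $Q_{ab}$ over $a\in C$ and $b\in C'$. For such $a,b$ we have $Q_{ab}=\bar Q_{CC'}w_aw_b$. Thus an interaction first chooses a pair of classes from $\bar Q$, and each endpoint then chooses a vertex of its class with probabilities $w_bf_i^{(b)}$.

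The *mark* of an endpoint records its role (out or in) and the class of the other endpoint. Marks in class $C$ have distribution
$$
p_C(\mathrm{out},C')=\bar Q_{CC'}/\mu_C,\qquad p_C(\mathrm{in},C')=\bar Q_{C'C}/\mu_C .
$$
These *connection profiles* are positive, and they differ between classes.

**Definition 2.2 (Signature).** For $b\in C$, put $\gamma_b=\alpha_b-\beta_C/2$. Block $b$ is *visible*, *critical* or *hidden* according as $\gamma_b$ is positive, zero or negative. The *signature* of $\psi$ consists of $\bar Q$ and the sets
$$
\{\alpha_b:\ b\in C,\ \alpha_b\ge\beta_C/2\},
$$
up to relabelling of the classes. The parameter is *regular* if no block is critical and distinct twins have distinct exponents.

For Lebesgue-almost every $Q$, each class is a single block. Then $\psi$ is regular, every block is visible, and the signature is $(K,Q,\alpha)$ up to relabelling.

### 2.3 Statistical Properties

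An estimator of the signature is consistent if the number of classes and the sizes of the sets are correct with probability tending to one, and all numerical entries converge in probability after relabelling.

**Theorem 2.3 (What can be learned).**

(a) *There is an estimator of the signature that is consistent at every $\psi$.*

(b) *If a function of $\psi$ with values in a metric space has an estimator that is consistent at every $\psi$, then it depends only on the signature.*

(c) *Let $a\ne b$ be twins with $\alpha_b<\alpha_a/2$ or $\alpha_b=\alpha_a$. Let $\psi^-$ be obtained by merging $b$ into $a$, adding their rows and columns of $Q$ and keeping $(\alpha_a,\theta_a)$. Then $P_\psi\ll P_{\psi^-}$, so no test separates the two consistently. Even if all other parameters are known, an estimator of $\alpha_b$ is consistent for at most countably many values in $(0,\alpha_a/2)$.*

Section A.2 contains the proof.

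## 3 Inference

### 3.1 Estimation Algorithm

The limiting degree distribution of a block is the Sibuya law
$$
s_\alpha(d)=c_\alpha\frac{\Gamma(d-\alpha)}{d!},\qquad c_\alpha=\frac{\alpha}{\Gamma(1-\alpha)},\qquad d\ge1.
$$
Its tail is $\bar s_\alpha(k)=\sum_{d>k}s_\alpha(d)=\prod_{j\le k}(1-\alpha/j)$.

Put $L=\lceil\log^3m\rceil$. A vertex is a *hub* if $d_i>L$ and is *low* otherwise. A low vertex is *free* if all its partners are hubs. The *mark vector* $x_i$ counts the endpoints of $i$ with each mark, so $|x_i|=d_i$. Sums over $x$ range over $1\le|x|\le L$.

The following algorithm uses only $\mathbf Y_m$. If a step is undefined, it returns a fixed default value.

**Step 1 (Classes).** For each hub, form the empirical distribution of the pairs (role, partner vertex) over its endpoints. Group together hubs whose distributions are within $\ell^2$ distance $(\log m)^{-1/2}$. Treat the groups as the classes. Estimate $\bar Q_{CC'}$ by the number of interactions from hubs of $C$ to hubs of $C'$, divided by $m$.

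**Step 2 (Pilot estimates).** For each class and each integer $0\le k\le\log m$, compute
$$
T_{C,k}=\sum_{\text{hubs } i\text{ of }C}\Pr\{\mathrm{Bin}(d_i,2^{-k})>L\}.
$$
Choose, measurably, a positive measure $\tilde\nu$ on $(1/2,1)$ with as few atoms as possible such that
$$
\Big|T_{C,k}-\int y^k\,d\tilde\nu(y)\Big|<\sqrt{T_{C,0}}\,\log m\quad\text{for all }k.
$$
Each atom defines an estimated block of $C$. Write its location as $2^{-\tilde\alpha_b}$ and its mass as $\tilde\lambda_b\bar s_{\tilde\alpha_b}(L)$. Put $\tilde\eta=(\tilde\alpha_b,\log\tilde\lambda_b)_b$.

**Step 3 (One scoring step).** Let $F(x)$ be the number of free vertices with mark vector $x$. Among the endpoints at hubs of $C$, let $\hat q_C(j)$ be the fraction that have mark $j$ and a hub as partner. For $\eta=(\alpha_b,\log\lambda_b)_b$, indexed by the estimated blocks, define
$$
\hat M_C(x)=|x|!\prod_j\frac{\hat q_C(j)^{x_j}}{x_j!},\qquad
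\hat\Lambda_\eta(x)=\sum_C\sum_{b\in C}\lambda_bs_{\alpha_b}(|x|)\hat M_C(x).
$$
Let $\tilde u(x)$ be the gradient of $\log\hat\Lambda_\eta(x)$ at $\tilde\eta$, and set
$$
\hat I=\sum_x\tilde u(x)\tilde u(x)^\top\hat\Lambda_{\tilde\eta}(x),\qquad
\hat\eta=\tilde\eta+\hat I^{-1}\sum_x\tilde u(x)\{F(x)-\hat\Lambda_{\tilde\eta}(x)\}.
$$
Return the exponent coordinates $\hat\alpha$ of $\hat\eta$ and the corresponding submatrix $\hat\Sigma$ of $\hat I^{-1}$. Write $\hat\sigma_b^2=\hat\Sigma_{bb}$.

No low vertex is ever assigned to a block. The vectors $\hat q_C$ are deliberately left unnormalized, which corrects for discarding the low vertices that are not free.

### 3.2 Estimates of power-law parameters

Call a class *dominant* if $\beta_C=\alpha_\star$. For any other class, define
$$
\tau_C=\max_{C'\ne C}\frac{\beta_{C'}-\beta_C}{\mathrm{KL}(p_C\,\|\,p_{C'})}>0 .
$$
For random quantities, $\sim$ means that the ratio tends to one in probability.

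**Theorem 3.1 (Asymptotic normality).** *Let $\psi$ be regular. With probability tending to one, the estimated blocks correspond one to one with the visible blocks. For each visible block $b$, in class $C$,*
$$
(\hat\alpha_b-\alpha_b)/\hat\sigma_b\ \Rightarrow\ N(0,1)\quad\text{under }P_\psi .
$$

(i) *If $C$ is dominant, $m^{2\gamma_b}\hat\sigma_b^2$ converges in probability to a finite positive random variable. If also $C=\{b\}$ is the only dominant class, then $\hat\sigma_b^2\sim1/\{v_b\,\mathcal I(\alpha_b)\}$, where $\mathcal I(\alpha)$ is the Fisher information of $s_\alpha$.*

(ii) *If $C$ is not dominant, put $A_a=c_{\alpha_a}v_a(\tau_C\log m)^{-\alpha_a}$ for $a\in C$. Let $A_C$ be this quantity for the block with exponent $\beta_C$. Then*
$$
\hat\sigma_b^2\sim\frac{A_C}{A_b^2}\,(2\alpha_b-\beta_C)^3\prod_{\substack{a\in C\setminus\{b\}\\ a\text{ visible}}}\left(\frac{\alpha_a+\alpha_b-\beta_C}{\alpha_a-\alpha_b}\right)^4 .
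$$
*In particular, if $C=\{b\}$,*
$$
\hat\sigma_b^2\sim\frac{\alpha_b^2\,\Gamma(1-\alpha_b)\,(\tau_C\log m)^{\alpha_b}}{v_b}.
$$

Section A.3 contains the proof and identifies the limit in (i).

**Remark 3.2.** The last variance in (i) is the one obtained with observed labels [12]. In (ii), typical members of $C$ with degree below $\tau_C\log m$ are outnumbered by members of another class that happen to have the same mark vector. Asymptotically they carry no information. Only a fraction of order $(\log m)^{-\alpha_b}$ of block $b$ is useful.

### 3.3 Posterior distribution and optimality

Fix $K$ and a partition of the blocks into classes. The parameters with these classes form a *stratum*, an open set in the coordinates $(\bar Q,w,\alpha,\theta)$. We call a prior on a stratum *smooth* if it has a Lebesgue density that is continuous almost everywhere. The Dirichlet, Beta and Gamma priors used in [20] form a smooth prior on the stratum without twins.

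**Theorem 3.3 (Bernstein–von Mises theorem and efficiency).** *List the visible exponents, and their estimates, in decreasing order.*

(a) *For any smooth prior $\Pi$ on any stratum,*
$$
\int E_\psi\big\|\Pi(\text{visible exponents}\in\cdot\mid\mathbf Y_m)-N(\hat\alpha,\hat\Sigma)\big\|_{\rm TV}\,\Pi(d\psi)\longrightarrow0 .
$$

(b) *Let $O$ be any nonempty open subset of a stratum on which block $b$ is visible. For every sequence of estimators $\check\alpha_b$ and every $t>0$,*
$$
\liminf_{m\to\infty}\ \sup_{\psi\in O}P_\psi\big(|\check\alpha_b-\alpha_b|>t\hat\sigma_b\big)\ \ge\ \Pr\{|N(0,1)|>t\}.
$$

Section A.4 contains the proof. The set $O$ may be arbitrarily small, and the competing estimator may know $K$ and which blocks are twins. The estimator $\hat\alpha_b$ knows neither, and its error probability converges to this bound at every regular parameter.

### 3.4 The selection of K

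**Corollary 3.4.** *For each $K$, take a prior with a Lebesgue density in $(Q,\alpha,\theta)$, and let $p_K(\mathbf Y_m)$ be the marginal likelihood. For prior-almost every $\psi$ with $K$ blocks and every $K'\ne K$,*
$$
p_{K'}(\mathbf Y_m)/p_K(\mathbf Y_m)\to0\qquad P_\psi\text{-almost surely}.
$$

*Proof.* We use Doob's argument [10]. Under these priors each class is almost surely a single block. By Theorem 2.3(a), the prior predictive laws for different $K$ are mutually singular. The likelihood ratio supermartingale therefore tends to zero almost surely under the law in the denominator. Fubini's theorem gives the claim. ∎

## 4 Discussion

Latent labels have three distinct effects on the power-law parameters. Generically they cost nothing for the block with the largest exponent. They cost a power of $\log m$ for the other blocks. For a block with a larger twin they cost a power of $m$, and below half the twin's exponent they make the block undetectable. Theorem 3.1 gives confidence intervals that adapt to the learnable cases.

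Our results concern a correctly specified model with positive $Q$ and one commentator per interaction. A critical block can be detected, but we have not derived limit laws in its presence. Theorem 3.1 holds at every regular parameter, whereas Theorem 3.3(a) is averaged over the prior. The thresholds in the algorithm were chosen for the proofs and have not been tuned for finite samples.

## References

1. E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609, 2015.
2. Y. Aït-Sahalia and J. Jacod. Identifying the successive Blumenthal–Getoor indices of a discretely observed process. *Ann. Statist.* 40, 2012.
3. A. Amini, A. Chen, P. Bickel and E. Levina. Pseudo-likelihood methods for community detection in large sparse networks. *Ann. Statist.* 41, 2013.
4. R. Arratia, A. Barbour and S. Tavaré. *Logarithmic Combinatorial Structures*. EMS, 2003.
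5. C. Balocchi, S. Favaro and Z. Naulet. Bayesian nonparametric inference for "species-sampling" problems. arXiv:2203.06076, 2022.
6. P. Bickel, D. Choi, X. Chang and H. Zhang. Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. *Ann. Statist.* 41, 2013.
7. P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
8. H. Crane and W. Dempsey. Edge exchangeable models for interaction networks. *J. Amer. Statist. Assoc.* 113, 2018.
9. P. Diaconis and D. Freedman. Finite exchangeable sequences. *Ann. Probab.* 8, 1980.
10. J. Doob. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*. CNRS, 1949.
11. S. Franssen and A. van der Vaart. Empirical and full Bayes estimation of the type of a Pitman–Yor process. arXiv:2208.14255, 2022.
12. T. Koriyama, T. Matsuda and F. Komaki. Asymptotic analysis of parameter estimation for the Ewens–Pitman partition. arXiv:2207.01949, 2022.
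13. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.
14. L. Le Cam and G. Yang. On the preservation of local asymptotic normality under information loss. *Ann. Statist.* 16, 1988.
15. F. Mies. Rate-optimal estimation of the Blumenthal–Getoor index of a Lévy process. arXiv:1906.08062, 2019.
16. J. Pitman. *Combinatorial Stochastic Processes*. Springer, 2006.
17. K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge, 1999.
18. A. van der Vaart. *Asymptotic Statistics*. Cambridge, 1998.
19. Y. Wang and J. Wang. Consistent hub community detection in ultra-sparse preferential-attachment networks. arXiv:2612.30402, 2026.
20. Y. Zhang and W. Dempsey. Node-level community detection within edge exchangeable models for interaction processes. arXiv:2208.08539, 2022.

## A Appendix

### A.1 Preliminary lemmas

Write $A\prec B$, or $A=O_\prec(B)$, if $m^{-\varepsilon}|A|/B\to0$ in probability for every $\varepsilon>0$, uniformly over indices such as $x$ and $d$. A quantity is *negligible* if it is $O_\prec(m^{-\kappa})$ for some $\kappa>0$. The constant $\kappa$ may change between occurrences.

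Put $U=\lfloor me^{-\sqrt{\log m}}\rfloor$. At most $2m/U\prec1$ vertices have degree above $U$. The number of mark vectors with $|x|\le L$ is $O_\prec(1)$. The low vertices have $O_\prec(m^{\alpha_\star})$ endpoints in total.

The sequence $s_\alpha(d)$ is decreasing and has generating function $1-(1-z)^\alpha$. Locally uniformly in $\alpha$,
$$
s_\alpha(d)\sim c_\alpha d^{-1-\alpha},\qquad \partial_\alpha\log s_\alpha(d)=\partial_\alpha\log c_\alpha-\log d+O(1/d), \tag{1}
$$
and the second and third derivatives of $\log s_\alpha(d)$ in $\alpha$ are bounded in $d$. Also $\bar s_\alpha(k)\asymp k^{-\alpha}$ and $\partial_\alpha\log\bar s_\alpha(k)=O(\log k)$.

We work on the event that every block has appeared, whose probability tends to one. Given the labelled network, draw independent auxiliary variables $\lambda_b\sim\mathrm{Gamma}(v_b+\theta_b/\alpha_b,1)$. Then $\lambda_b\sim v_b\sim S_bm^{\alpha_b}$. Let $m_{CC'}$ count the interactions from $C$ to $C'$. By the Ewens–Pitman formula [16, Theorem 3.2], the joint density of $(\mathbf Y_m,z,\log\lambda)$ is
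$$
\prod_{C,C'}\bar Q_{CC'}^{\,m_{CC'}}\ \prod_b\frac{w_b^{n_b}\,\Gamma(\theta_b+1)\,\lambda_b^{\theta_b/\alpha_b}e^{-\lambda_b}}{\alpha_b\,\Gamma(\theta_b/\alpha_b+1)\,\Gamma(\theta_b+n_b)}\ \prod_i d_i!\,\lambda_{z_i}s_{\alpha_{z_i}}(d_i). \tag{2}
$$

**Lemma A.1.** *With probability tending to one, Step 1 groups the hubs exactly by class.*

*Proof.* Condition on the frequencies. Let $\mathsf P_C$ give the pair consisting of a role $\varrho$ and a vertex $i'$ of block $b\in C'$ the mass $p_C(\varrho,C')w_bf^{(b)}_{i'}$. These distributions are distinct and do not depend on $m$.

Fix a vertex $i$ of class $C$. For interaction $t$, let $X_t$ be the sum, over its endpoints at $i$, of the unit vector at (role, partner) minus $\mathsf P_C$. Then $EX_t=0$ and $\|X_t\|_2\le4$. Since $X_t=0$ unless $t$ involves $i$, it is also centred given that $t$ involves $i$.

Given that $k\ge1$ interactions involve $i$, we have $E\|\sum_tX_t\|_2\le4\sqrt k$. By the bounded differences inequality, $\|\sum_tX_t\|_2\le12\sqrt{k\log m}$ except with probability $m^{-2}$. The expected number of observed vertices violating this bound is at most $2/m$. As $k\le d_i$, with probability tending to one every hub has empirical distribution within $12/\log m$ of its $\mathsf P_C$. Every class eventually contains a hub, and the claim follows. ∎

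For $b\in C$, define
$$
M_C(x)=|x|!\prod_j\frac{p_C(j)^{x_j}}{x_j!},\qquad \Lambda_b(x)=\lambda_bs_{\alpha_b}(|x|)M_C(x).
$$

**Lemma A.2 (Poisson approximation).** *For each block, count the low vertices with each mark vector $x$, and the vertices of each degree $d\in(L,U]$. Jointly with $\lambda$, these counts are within $o(1)$ in total variation of counts that, given $\lambda$, are independent Poisson with means $\Lambda_b(x)$ and $\lambda_bs_{\alpha_b}(d)$.*

*Proof.* We use the conditioning method of [4]. Condition on $\lambda$ and on the pair of blocks of every interaction. The partitions of the blocks' endpoints into vertices are then independent. Fix a block and drop its index. By passing to subsequences, assume $\lambda/n^\alpha\to s\in(0,\infty)$.

By (2), the degree counts are independent $\mathrm{Poisson}(\lambda s_\alpha(d))$ variables $N_d$, conditioned on $T=\sum_ddN_d$ being $n$. Split $T=T_\le+T_>$ at degree $U$. The density of $(N_d)_{d\le U}$ with respect to its unconditioned law is
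$$
\Pr(T_>=n-T_\le\mid T_\le)\,/\Pr(T=n). \tag{3}
$$
Under the unconditioned law, $ET_\le=O(\lambda U^{1-\alpha})=o(n)$. The characteristic function of $T/n$ is $\exp\{-\lambda(1-e^{it/n})^\alpha\}$. Hence $T/n$ and $T_>/n$ converge to the same positive stable law, whose density $g$ is continuous and positive on $(0,\infty)$.

For $0<|u|\le\pi$, put $k=\lceil\max(U,2\pi/|u|)\rceil$. Then $|\sum_{k<d\le2k}\cos ud|\le\pi/|u|\le k/2$, so
$$
\sum_{d>U}s_\alpha(d)(1-\cos ud)\ge\tfrac k2s_\alpha(2k)\ge\kappa\min(|u|,1/U)^\alpha .
$$
For $|t|\le\pi n$, both characteristic functions are therefore bounded by $\exp\{-\kappa\min(|t|,n/U)^\alpha\}$. Since $n\exp\{-\kappa(n/U)^\alpha\}\to0$, Fourier inversion shows that $n\Pr(T=j)$ and $n\Pr(T_>=j)$ tend to $g(1)$ whenever $j/n\to1$. Thus (3) tends to one in probability, which gives convergence in total variation.

Given the degree counts, the marks of the low vertices are a sample without replacement, of size $O_\prec(m^{\alpha_\star})=o_p(m)$, from the block's endpoints. The mark frequencies among those endpoints are $p_C+O_p(m^{-1/2})$. Sampling with replacement changes the law by $o_p(1)$ [9]. So does replacing the frequencies by $p_C$, because the squared Hellinger distance per draw is $O_p(1/m)$. Independent marking of Poisson counts finishes the proof. ∎

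Statements in probability about these counts may now be checked in the Poisson model, and all moments of the counts below refer to that model. By passing to subsequences, we treat $\lambda$ there as deterministic, with $\lambda_b/m^{\alpha_b}\to S_b$.

From now on, $\eta=(\alpha_b,\log\lambda_b)_{b\text{ visible}}$. Let $\mathsf G$ be the diagonal matrix with $m^{\gamma_b}$ in both coordinates of block $b$, and put
$$
\ell_C(d)=\sum_{b\in C\text{ visible}}\lambda_bs_{\alpha_b}(d).
$$
In the next lemma and in the proof of Theorem 2.3(a), twins with equal exponents count as one block, with their $\lambda_b$ added.

**Lemma A.3.** *With probability tending to one, Step 2 finds one atom for each visible block. Moreover $\mathsf G(\tilde\eta-\eta)\prec1$.*

*Proof.* This is a version of Prony's method. Fix $C$ and write $\beta=\beta_C$. The generating function of $s_\alpha$ gives
$$
\sum_ds_\alpha(d)\Pr\{\mathrm{Bin}(d,t)>L\}=t^\alpha\bar s_\alpha(L).
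$$
Let $\nu$ put mass $\nu_b=\lambda_b\bar s_{\alpha_b}(L)$ at $y_b=2^{-\alpha_b}$, for each of the $r$ visible blocks of $C$.

The count $T_{C,0}$ has order $(m/L)^\beta$. Degrees above $U$ contribute $O_\prec(1)$ to $T_{C,k}$ and to the corresponding sum of means. Blocks that are not visible contribute $O((m/L)^{\beta/2})$ to the mean. The variance of the part with degrees at most $U$ is $O((m/L)^\beta)$. Chebyshev's inequality and a union bound give
$$
\max_k\Big|T_{C,k}-\int y^kd\nu\Big|=O_p\big(\sqrt{T_{C,0}\log m}\big).
$$
So with probability tending to one $\nu$ is feasible, and $\tilde\nu$ has at most $r$ atoms $\tilde y_j$. Also $\int P\,d(\nu-\tilde\nu)\prec m^{\beta/2}$, uniformly over polynomials $P$ of degree at most $2r$ with bounded coefficients.

Taking $P(y)=\prod_{a\ne b}(y-y_a)\prod_j(y-\tilde y_j)$ gives $\prod_j|y_b-\tilde y_j|\prec m^{-\gamma_b}$. Each $y_b$ is thus approached by an atom of $\tilde\nu$. The $y_b$ are distinct, so there are exactly $r$ atoms and $\tilde y_b-y_b\prec m^{-\gamma_b}$ after relabelling.

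Taking $P(y)=\prod_{a\ne b}(y-y_a)(y-\tilde y_a)$ then gives $\tilde\nu_b/\nu_b-1\prec m^{-\gamma_b}$. The bound on $\partial_\alpha\log\bar s_\alpha(L)$ completes the proof. ∎

### A.2 Proof of Theorem 2.3

**Part (a).** Only $o_p(m)$ interactions involve a low vertex. By Lemma A.1, Step 1 estimates $\bar Q$ consistently. Lemma A.3 gives the visible exponents. It remains to decide whether a class $C$ has a critical block.

Write $\beta=\beta_C$, and let $N_C^\circ(d)$ count all vertices of $C$ with degree $d$. With tildes denoting pilot estimates, put
$$
J_C=\frac1{\log m}\sum_{m^{1/4}<d\le m^{1/2}}(d/m)^{\tilde\beta/2}\{N_C^\circ(d)-\tilde\ell_C(d)\}.
$$
Replacing $\tilde\beta$ by $\beta$ changes the weights by a relative amount $O_\prec(m^{-\beta/2})$. The weighted sums of $N^\circ_C$ and $\tilde\ell_C$ are $O_\prec(m^{3\beta/8})$, so the change is negligible. Replacing $\tilde\ell_C$ by $\ell_C$ changes $J_C$ by $O_\prec(\sum_{b\text{ visible}}m^{-\gamma_b/4})$.

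The resulting statistic has variance $O(1/\log m)$. A hidden block contributes $o(1)$ to its mean, and a critical block contributes $S_bc_{\alpha_b}/4+o(1)$. Including $\tilde\beta/2$ in the estimated set exactly when $J_C>(\log m)^{-1/4}$ is therefore consistent.

**Absolute continuity of class frequencies.** Fix $r\ge2$ blocks, with $\alpha_1$ the largest exponent. For $w$ in the open simplex, let $\mathcal R_w$ be the law of the ranked union of $w_1f^{(1)},\dots,w_rf^{(r)}$.

We define a reference law. Let $\Xi_b$ be independent Poisson processes on $(0,\infty)$ with intensities $x^{-1-\alpha_b}dx$ and sums $T_b$. Let $\zeta_b$ be independent standard exponential variables, and put $\Xi=\bigcup_b\zeta_b\Xi_b$. Let $\mathcal R$ be the law of $\Xi$, ranked and normalized to have sum one.

**Lemma A.4.** *For every $w$ we have $\mathcal R_w\ll\mathcal R$. The map $w\mapsto\mathcal R_w$ is continuous in total variation.*

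*Proof.* We first prove absolute continuity for almost every $w$. The ranked points of $\Xi_b/T_b$ have law $\mathrm{PD}(\alpha_b,0)$, which is equivalent to $\mathrm{PD}(\alpha_b,\theta_b)$, the law of ranked $f^{(b)}$ [16, Chapters 3 and 4]. Given $(\Xi_b)_b$, the vector $W$ with $W_b=\zeta_bT_b/\sum_a\zeta_aT_a$ has a positive density on the simplex. The joint law of $W$ and the normalized $\Xi$ is therefore equivalent to $dw\,\mathcal R_w(du)$. It suffices to show that $W$ has a density given $(\Xi,\zeta)$.

Put $\nu_b(x)=\zeta_b^{\alpha_b}x^{-1-\alpha_b}$, $\nu=\sum_b\nu_b$ and $\pi_b=\nu_b/\nu$. Given $(\Xi,\zeta)$, each point $x$ independently belongs to block $b$ with probability $\pi_b(x)$. The conditional characteristic function of $(\zeta_bT_b)_{b\ge2}$ is $\prod_{x\in\Xi}\chi_x(t)$, where
$$
\chi_x(t)=\pi_1(x)+\sum_{b\ge2}\pi_b(x)e^{it_bx}.
$$
We have
$$
1-|\chi_x(t)|\ge\tfrac12\big(1-|\chi_x(t)|^2\big)\ge\pi_1(x)\sum_{b\ge2}\pi_b(x)(1-\cos t_bx).
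$$
Since $\pi_1\ge\kappa(\zeta)>0$ on $(0,1]$, the Poisson product formula gives
$$
E\Big[\prod_{x\in\Xi}|\chi_x(t)|\ \Big|\ \zeta\Big]\le\exp\Big\{-\kappa(\zeta)\sum_{b\ge2}\int_0^1(1-\cos t_bx)\nu_b(x)\,dx\Big\}.
$$
The $b$th integral grows like $|t_b|^{\alpha_b}$, so the bound is integrable in $t$. The conditional characteristic function is thus almost surely integrable. As $\Xi$ determines $\sum_a\zeta_aT_a$, the vector $W$ has a conditional density.

To pass to every $w$, remove the first stick $V_b=w_bf_1^{(b)}$ from each block. The vector $V$ has a density $h_w$, a product of scaled Beta densities, and $w\mapsto h_w$ is continuous in $L^1$. The renormalized remainder of block $b$ is $\mathrm{GEM}(\alpha_b,\theta_b+\alpha_b)$, independently of $V$.

Apply the first part with these new parameters. For almost every vector $y$ of positive remaining masses, the normalized union of the remainders has a density $g(y,\cdot)$ with respect to $\mathcal R$, and $g$ is jointly measurable. Set $g(y,\cdot)=0$ for all other $y$. For every $w$, it follows that $\mathcal R_w$ is the image of
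$$
h_w(v)\,g(w-v,u)\,dv\,\mathcal R(du) \tag{4}
$$
under the fixed map that scales $u$ by $1-\sum_bv_b$ and inserts atoms $v_1,\dots,v_r$. Translation is continuous in $L^1_{\rm loc}(dy;L^1(\mathcal R))$, and $\int g(y,u)\mathcal R(du)\le1$. Hence (4) is continuous in $w$ in total variation.

Finally, let $A$ be an $\mathcal R$-null set. By the multivariate Mecke formula [13, Theorem 4.4], for almost every $(x_1,\dots,x_r)$ the normalization of $\Xi\cup\{x_1,\dots,x_r\}$ almost surely avoids $A$. For fixed $\Xi$, the normalized sizes of the added points are a diffeomorphic image of $(x_1,\dots,x_r)$. The preimage of $A$ under the insertion map is therefore null for $dv\,\mathcal R(du)$, and $\mathcal R_w(A)=0$. ∎

**Part (c).** Apply Lemma A.4 to the two twins, with $a=1$ and $b=2$. If their exponents are equal, then $\mathcal R=\mathrm{PD}(\alpha_1,0)$. If $\alpha_2<\alpha_1/2$, then
$$
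\int_0^\infty(\sqrt{\nu_1+\nu_2}-\sqrt{\nu_1})^2dx\le\int_0^1\frac{\nu_2^2}{\nu_1}\,dx+\int_1^\infty\nu_2\,dx<\infty .
$$
Poisson processes with equivalent intensities at finite Hellinger distance have equivalent laws [17, Theorem 33.1]. Given $\zeta$, the law of $\Xi$ is thus equivalent to that of $\zeta_1\Xi_1$.

In both cases $\mathcal R_w\ll\mathrm{PD}(\alpha_1,\theta_1)$. Under $\psi$ and $\psi^-$, the network is generated in the same way from these combined frequencies and the independent frequencies of the other blocks. Hence $P_\psi\ll P_{\psi^-}$.

The values of $\alpha_b$ at which one estimator is consistent give pairwise singular laws. A probability measure dominates at most countably many such laws.

**Part (b).** Let $\phi(\psi)$ have a consistent estimator. Then $\phi(\psi)=\phi(\psi')$ whenever $P_\psi$ and $P_{\psi'}$ are not mutually singular. By part (c), we can merge blocks without changing $\phi$ until each element of each set in the signature comes from exactly one block and no other block remains.

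Two such parameters with the same signature differ, after relabelling, only in $\theta$ and in the shares. Changing $\theta$ gives an equivalent law. By Lemma A.4, $P_\psi$ is continuous in the shares in total variation, so $\phi$ is locally constant in them. The shares range over a connected set, so $\phi$ is constant in them. ∎

### A.3 Proof of Theorem 3.1

Let $\psi$ be regular. Put $\Lambda_C(x)=\ell_C(|x|)M_C(x)$ and $\Lambda=\sum_C\Lambda_C$. Let $N_C(x)$ count the vertices in visible blocks of $C$ with mark vector $x$, and put $N=\sum_CN_C$. With gradients taken in $\eta$, define
$$
u=\frac{\nabla\Lambda}{\Lambda},\qquad I=\sum_xuu^\top\Lambda,\qquad Z=\sum_xu\,(N-\Lambda),\qquad H=\sum_C\sum_{d>L}\frac{\nabla\ell_C\nabla\ell_C^\top}{\ell_C}.
$$
For an array $e$, write $\|e\|^2=\sum_xe(x)^2/\Lambda(x)$. By (1), for each visible $b\in C$,
$$
\|\Lambda_b\|^2\le\sum_x\frac{\Lambda_b(x)^2}{\Lambda_C(x)}\le\sum_{d\ge1}\frac{\lambda_b^2s_{\alpha_b}(d)^2}{\ell_C(d)}=O_p(m^{2\gamma_b}). \tag{5}
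$$

**Lemma A.5 (Information).** *The matrix $\mathsf G^{-1}I\mathsf G^{-1}$ and its inverse are $O_\prec(1)$, and $I^{-1/2}HI^{-1/2}\to0$ in probability. The diagonal entry of $I^{-1}$ for $\alpha_b$ has the asymptotics claimed for $\hat\sigma_b^2$ in Theorem 3.1.*

*Proof.* Replace the two partial derivatives of $\ell_C$ belonging to block $b$ by their linear combinations
$$
\varphi_{b,0}(d)=\lambda_bs_{\alpha_b}(d)/r_b,\qquad \varphi_{b,1}(d)=\varphi_{b,0}(d)\{\partial_\alpha\log s_{\alpha_b}(d)-t_b\}.
$$
For a dominant class, take $D=1$, $r_b=m^{\gamma_b}$ and $t_b=0$. Otherwise take
$$
D=\tau_C\log m,\qquad r_b=A_b/\sqrt{A_C},\qquad t_b=\partial_\alpha\log c_{\alpha_b}-\log D,
$$
with $\lambda$ in place of $v$ in $A_b$ and $A_C$. This transforms $I$ into the Gram matrix of the arrays $\varphi_{b,k}(|x|)M_C(x)$ for the norm $\|\cdot\|$. We show that this matrix has a nonsingular limit.

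Write $y=\log(d/D)$. By (1), for all $d\ge1$,
$$
|\varphi_{b,k}(d)|/\sqrt{\ell_C(d)}=O\big((1+|y|)e^{-\gamma_by}/\sqrt d\big). \tag{6}
$$

*A class that is not dominant.* Uniformly for $y$ in compact sets,
$$
\sqrt d\,\varphi_{b,k}(d)/\sqrt{\ell_C(d)}-(-y)^ke^{-\gamma_by}\to0.
$$
Put $R_C=\Lambda_C/\Lambda$. The Gram entry for two functions $\varphi,\varphi'$ of this class is
$$
\sum_{d\le L}\frac{\varphi(d)\varphi'(d)}{\ell_C(d)}\,E_dR_C, \tag{7}
$$
where $E_d$ averages over $x\sim\mathrm{Multinomial}(d,p_C)$. For such $x$ and $C'\ne C$,
$$
\log\frac{\Lambda_C(x)}{\Lambda_{C'}(x)}=d\,\mathrm{KL}(p_C\|p_{C'})-(\beta_{C'}-\beta_C)\log m+O(\log(d+1))+\xi_d,
$$
where $\xi_d$ is a centred sum of $d$ independent bounded variables.

Fix $\varepsilon\in(0,1)$. For $d\le(1-\varepsilon)D$, choose $C'$ attaining the maximum in $\tau_C$. The nonrandom terms sum to at most $-\kappa\log m$, and Hoeffding's inequality gives $E_dR_C\le m^{-\kappa}$. By (6), these degrees contribute $o(1)$ to (7).

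For $d\ge(1+\varepsilon)D$, the nonrandom terms sum to at least $\kappa d$ for every $C'\neq C$. Hence $E_dR_C\to1$ uniformly in this range. The remaining degrees contribute $O(\varepsilon)$ as $\varepsilon\to0$. So the Gram matrix of the class converges to that of
$$
e^{-\gamma_by},\quad -ye^{-\gamma_by}\qquad(b\in C\text{ visible})
$$
in $L^2(0,\infty)$. These functions are linearly independent.

The same estimates, with $R_C1\{R_C\le1/2\}\le\min(R_C,1-R_C)$, show that the arrays of this class have vanishing norm outside $\{x:R_C(x)>1/2,\ |x|>D/2\}$. These sets are disjoint for different classes, so the cross terms between classes that are not dominant vanish.

*Dominant classes.* For fixed $x$,
$$
m^{-\alpha_\star}\Lambda(x)\to\Lambda_\infty(x)=\sum_C\ \sum_{b\in C:\,\alpha_b=\alpha_\star}S_bs_{\alpha_\star}(|x|)M_C(x).
$$
By (6), large degrees contribute uniformly little to the norms. The joint Gram matrix of the dominant classes therefore converges to that of the arrays
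$$
S_b\,\partial_\alpha^ks_{\alpha_b}(|x|)M_C(x),\qquad k=0,1, \tag{8}
$$
in $\ell^2(1/\Lambda_\infty)$, now over all $x\ne0$. For the same reason, their cross terms with the other classes vanish.

The arrays (8) are linearly independent. Indeed, for large $d$ the distinct multinomial laws $M_C$ on $\{|x|=d\}$ are linearly independent, being the coefficient vectors of $d$th powers of pairwise nonproportional linear forms. Within a class, the functions $\partial_\alpha^ks_{\alpha_b}(d)$ have distinct orders of decay.

*Conclusion.* The transformed matrix has a nonsingular limit. The transformation differs from $\mathsf G^{-1}$ only by factors that, with their inverses, are $O_\prec(1)$. This proves the first claim. By (6) and $L/D\to\infty$, the transformed $H$ tends to zero, which proves the second.

The entry of $I^{-1}$ for $\alpha_b$ is $r_b^{-2}$ divided by the squared distance of the array indexed by $(b,1)$ from the span of the others. This gives (i). When $\{b\}$ is the only dominant class, the Gram matrix of (8) is $S_b\,\mathrm{diag}(1,\mathcal I(\alpha_b))$.

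For (ii), use the Müntz distance formula [7, Section 4.2]. For distinct positive $g,g_1,\dots,g_n$, the distance in $L^2(0,\infty)$ from $e^{-gy}$ to the span of the $e^{-g_jy}$ is
$$
(2g)^{-1/2}\prod_j\frac{|g-g_j|}{g+g_j}.
$$
Take $g=\gamma_b+\varepsilon$. For the $g_j$ take $\gamma_b$, together with $\gamma_a$ and $\gamma_a+\varepsilon$ for each other visible $a\in C$. Divide by $\varepsilon$ and let $\varepsilon\to0$. The squared distance of $ye^{-\gamma_by}$ from the span of the other functions is
$$
(2\gamma_b)^{-3}\prod_{a\ne b}\Big(\frac{\gamma_a-\gamma_b}{\gamma_a+\gamma_b}\Big)^4 .
$$
Since $r_b^{-2}=A_C/A_b^2$, this gives (ii). ∎

We next control the interactions between low vertices. Let $F_C(x)$ be the number of free vertices among those counted by $N_C(x)$.

**Lemma A.6.** *There are random numbers $\omega(x)$, with $1-\omega(x)\prec m^{\alpha_\star-1}$, such that:*

(i) $\hat M_C(x)=\omega(x)M_C(x)\{1+O_\prec(m^{-1/2})\}$;

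(ii) *the arrays $e_C=N_C-F_C-(1-\omega)\Lambda_C$ satisfy $\sum_{C,x}e_C^2/\Lambda_C\prec m^{\alpha_\star-1}$;*

(iii) *$\|N-\Lambda\|\prec1$, and $\|F-\omega\Lambda-(N-\Lambda)\|$ is negligible.*

*Proof.* Let $\rho_C\prec m^{\alpha_\star-1}$ be the fraction of class $C$ endpoints that belong to low vertices. For a mark $j$ with partner class $C'$, put $\rho_j=\rho_{C'}$. Define $\omega(x)=\prod_j(1-\rho_j)^{x_j}$.

Given the classes of all endpoints, the low endpoints of $C$ form a uniform subset of their size. So among class $C$ endpoints with any given mark, the low fraction is $\rho_C+O_p(m^{-1/2})$.

Now condition on the frequencies, on $\lambda$ and on every vertex's mark vector. All compatible sequences of interactions are equally likely. Independently for each pair $(C,C')$, the $n=m_{CC'}$ sending endpoints are thus matched uniformly to the $n$ receiving endpoints.

The number of these interactions between two hubs is hypergeometric, and equals
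$$
m\bar Q_{CC'}(1-\rho_C)(1-\rho_{C'})+O_p(\sqrt m).
$$
The hubs of $C$ have $m\mu_C(1-\rho_C)+O_p(\sqrt m)$ endpoints. Hence $\hat q_C(j)=p_C(j)(1-\rho_j)+O_p(m^{-1/2})$, which gives (i).

Suppose fractions $\rho$ and $\rho'$ of the sending and receiving endpoints are low. Specify $k$ low sending and $k'$ low receiving endpoints, with $k+k'\le2L$. In falling factorial notation, the probability that all are matched to hubs is
$$
\frac{(n-\rho'n)_k\,(n-\rho n)_{k'}}{(n)_{k+k'}}=(1-\rho')^k(1-\rho)^{k'}\{1+O_p(L^2/m)\}.
$$
So a vertex with mark vector $x$ is free with conditional probability $\omega(x)+O_\prec(m^{-1/2})$. The indicators that two different low vertices are free have covariance $O_\prec(1/m)$. Consequently the conditional second moment of $F_C-\omega N_C$ is
$$
O_\prec(N_Cm^{\alpha_\star-1}+N_C^2/m)=O_\prec(N_Cm^{\alpha_\star-1}).
$$
By Lemma A.2 and Markov's inequality, $\sum_xN_C/\Lambda_C\prec1$ and $\sum_x(N_C-\Lambda_C)^2/\Lambda_C\prec1$. Since
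$$
e_C=(\omega N_C-F_C)+(1-\omega)(N_C-\Lambda_C),
$$
we obtain (ii) and the first part of (iii).

The second array in (iii) equals $-\sum_Ce_C$ plus the counts of free vertices in hidden blocks. The counts of a hidden block $b\in C$ have expected squared norm at most
$$
\sum_x(\Lambda_b^2+\Lambda_b)/\Lambda_C\prec m^{2\alpha_b-\beta_C},
$$
which is negligible. ∎

**Completion of the proof.** By Lemmas A.3 and A.6(i), the summand of $\hat\Lambda_{\tilde\eta}$ for block $b$ equals $\Lambda_b$ up to a negligible relative error. The block $b$ coordinates of $u$ are $O_\prec(\Lambda_b/\Lambda)$, and those of $\tilde u-u$ are negligible multiples of $\Lambda_b/\Lambda$. By (5), both
$$
\sum_x|\mathsf G^{-1}(\tilde u-u)|^2\Lambda\qquad\text{and}\qquad\mathsf G^{-1}(\hat I-I)\mathsf G^{-1}
$$
are negligible.

Taylor expansion of each summand gives $\hat\Lambda_{\tilde\eta}=\omega\Lambda+\nabla\Lambda^\top(\tilde\eta-\eta)$, with error
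$$
\sum_b\Lambda_b\,O_\prec\big(m^{-1/2}+m^{-2\gamma_b}+m^{\alpha_\star-1-\gamma_b}\big).
$$
This error has negligible norm, by (5) and $\gamma_b<1/2$. Lemma A.6(iii) then shows that, up to an array of negligible norm,
$$
F-\hat\Lambda_{\tilde\eta}=(N-\Lambda)-\nabla\Lambda^\top(\tilde\eta-\eta).
$$
Both terms on the right have norm $O_\prec(1)$. Substituting into Step 3, and using the Cauchy–Schwarz inequality and Lemma A.5, gives
$$
I^{1/2}(\hat\eta-\eta)=I^{-1/2}Z+o_p(1),\qquad I^{-1/2}\hat II^{-1/2}=\mathrm{Id}+o_p(1). \tag{9}
$$

In the Poisson model, $I^{-1/2}Z$ is a centred compound Poisson vector with identity covariance. Its jumps $I^{-1/2}u(x)$ are uniformly $O_\prec(m^{-\min_b\gamma_b})$, the minimum being over visible blocks. It is therefore asymptotically standard normal. Lemmas A.2 and A.5, with (9), prove the theorem. ∎

### A.4 Proof of Theorem 3.3

We reveal extra information and show that the posterior is still close to the stated normal law, which depends only on $\mathbf Y_m$. Comparisons of this kind go back to Le Cam and Yang [14].

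Let $C_i$ be the class of vertex $i$. With the sum over visible blocks and the products over their vertices, define
$$
\mathcal L(\eta)=e^{-\sum_b\lambda_b}\prod_{i\text{ free}}\Lambda(x_i)\prod_{\substack{i\text{ not free}\\ d_i\le U}}\ell_{C_i}(d_i)\prod_{d_i>U}\lambda_{z_i}s_{\alpha_{z_i}}(d_i).
$$

**Lemma A.7.** *Let $\psi$ be regular. For any random $\eta'$ such that $h=I^{1/2}(\eta'-\eta)=O_p(1)$,*
$$
\log\{\mathcal L(\eta')/\mathcal L(\eta)\}=h^\top I^{-1/2}Z-\tfrac12|h|^2+o_p(1).
$$

*Proof.* Primes denote values at $\eta'$. By Lemma A.5, $\mathsf G(\eta'-\eta)\prec1$. All estimates below are uniform over bounded $h$.

First replace $\ell_{C_i}(d_i)$ by $\Lambda(x_i)$ for the low vertices that are not free. Put $\Delta_C=\Lambda_C'/\Lambda_C-1$ and $\Delta=\Lambda'/\Lambda-1$. Up to sign, the log ratio changes by
$$
\sum_{C,x}\{(1-\omega)\Lambda_C+e_C\}\{\log(1+\Delta_C)-\log(1+\Delta)\}. \tag{10}
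$$
The quantities $\Delta_C$ and $\Delta$ are negligible, and (5) gives $\sum_{C,x}\Lambda_C(\Delta_C^2+\Delta^2)\prec1$. The part of (10) containing $e_C$ is negligible by Lemma A.6(ii) and Cauchy–Schwarz. In the other part the linear terms cancel, because $\sum_C\Lambda_C(\Delta_C-\Delta)=0$ for each $x$. The remaining terms are $O_\prec(m^{\alpha_\star-1})$.

Next remove the vertices of degree above $U$, and the part $\sum_b\lambda_b\bar s_{\alpha_b}(U)$ of the exponent. There are $O_\prec(1)$ such vertices, and each contributes a negligible amount. The removed sum is $O_\prec(1)$ and changes by a negligible relative amount.

What remains is a Poisson log likelihood ratio. Its cells $y$ are the mark vectors and the pairs $(C,d)$ with $L<d\le U$. Extend $N$, $\Lambda$, $\Lambda_b$, $u$ and $\Delta$ to the latter cells in the natural way, so that $\Lambda(C,d)=\ell_C(d)$. The ratio is
$$
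\sum_y\{N\log(1+\Delta)-\Lambda\Delta\}=\sum_y(N-\Lambda)\Delta-\{\tfrac12+o_p(1)\}\sum_yN\Delta^2 . \tag{11}
$$

Let $\Lambda_b^{[a]}$ be $\Lambda_b$ with $\alpha_b$ replaced by $a$, and put $X_b(a)=\sum_y(N-\Lambda)\Lambda_b^{[a]}/\Lambda$. The first sum on the right of (11) equals
$$
\sum_b\{(\lambda_b'/\lambda_b)X_b(\alpha_b')-X_b(\alpha_b)\}.
$$
For $|a-\alpha_b|\le1/\log m$ and $k\le3$, (1) and (5) give $EX_b^{(k)}(a)^2\prec m^{2\gamma_b}$. Integrating the next derivative shows that $X_b$ and its first two derivatives are $O_\prec(m^{\gamma_b})$ uniformly on this interval. The second-order Taylor remainder is therefore $O_\prec(m^{-\gamma_b})$.

The linear term is $(\eta'-\eta)^\top(Z+Z_{\rm hub})$, where $Z_{\rm hub}$ comes from the cells $(C,d)$. It is centred with covariance at most $H$. By Lemma A.5, the linear term equals $h^\top I^{-1/2}Z+o_p(1)$.

For the second sum,
$$
\Delta=u^\top(\eta'-\eta)+\sum_bO_\prec(m^{-2\gamma_b})\Lambda_b/\Lambda .
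$$
By (5), $\sum_yN(\Lambda_b/\Lambda)^2\prec m^{2\gamma_b}$. The squared remainder, summed against $N$, is thus negligible. The matrix $I^{-1/2}(\sum_yNuu^\top)I^{-1/2}$ has mean $\mathrm{Id}+o(1)$. Its entries have vanishing variance, because $\sup_y|I^{-1/2}u|\to0$. Hence $\sum_yN\Delta^2=|h|^2+o_p(1)$. ∎

**Part (a).** Draw $\psi$ from the prior, with density $\varpi$. Almost surely $\psi$ is regular, its exponents are distinct, and $\varpi$ is positive and continuous at $\psi$. Let $\mathcal G_m$ reveal $\mathbf Y_m$ and the following:

- $\bar Q$, $\theta$, the set of visible blocks and the order of their exponents;
- $(\alpha_b,\lambda_b)$ for each hidden block;
- the block of every vertex that lies in a hidden block or has degree above $U$;
- the class of every vertex that is not free.

The remaining unknown is $\xi=(\eta,z,w)$. On its support, its conditional density $\mathsf p$ is proportional to $\varpi$ times (2).

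Define a second $\mathcal G_m$-measurable law $\mathsf q$, for $\xi'=(\eta',z',w')$, as follows.

1. Draw $\eta'$ from $N(\hat\eta,\hat I^{-1})$, whose density we call $g_m$. Estimated blocks are matched to visible blocks by the order of their exponents.
2. Draw the unrevealed labels independently. A free vertex receives the visible label $b$ with probability $\Lambda_b'(x_i)/\Lambda'(x_i)$. Any other vertex receives the visible label $b\in C_i$ with probability $\lambda_b's_{\alpha_b'}(d_i)/\ell'_{C_i}(d_i)$.
3. In each class, draw $w'$ from the Dirichlet law with parameters $(n_b'+1)_{b\in C}$, where $n_b'$ is the resulting number of endpoints in block $b$.

With probability tending to one, the matching is correct and these steps are well defined. Otherwise complete the definition arbitrarily.

Take $\xi$ and $\xi'$ independent given $\mathcal G_m$, and put $\mathcal W=\mathsf p/\mathsf q$. As in the proof of [18, Theorem 10.1], we compare density ratios:
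$$
\|\mathsf p-\mathsf q\|_{\rm TV}\le\|\mathsf p\otimes\mathsf q-\mathsf q\otimes\mathsf p\|_{\rm TV}
=E\big[\{1-\mathcal W(\xi')/\mathcal W(\xi)\}_+\mid\mathcal G_m\big]. \tag{12}
$$
By bounded convergence, it suffices to show that $\mathcal W(\xi')/\mathcal W(\xi)\to1$ in probability for almost every $\psi$.

Put $n_C=\sum_{b\in C}n_b$. The interactions of a free vertex in class $C$ contribute $\mu_C^{d_i}M_C(x_i)$ to the first product in (2), up to a $\mathcal G_m$-measurable factor. No interaction joins two free vertices, and $\sum_Cn_C=2m$. Dividing $\varpi$ times (2) by $\mathsf q$ therefore gives
$$
\mathcal W(\xi)\ \propto\ \frac{\mathcal L(\eta)}{g_m(\eta)}\ \times\ \varpi(\psi)\prod_b\frac{\lambda_b^{\theta_b/\alpha_b}\,n_b!}{\alpha_b\Gamma(\theta_b/\alpha_b+1)\Gamma(\theta_b+n_b)}\ \times\ \prod_C\frac{(\mu_Cm)^{n_C}}{(n_C+|C|-1)!}. \tag{13}
$$
We treat the three factors in turn.

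By (9), $h=I^{1/2}(\eta'-\eta)=O_p(1)$ and
$$
\log\{g_m(\eta')/g_m(\eta)\}=h^\top I^{-1/2}Z-\tfrac12|h|^2+o_p(1).
$$
By Lemma A.7, the ratio of the first factors tends to one.

Only vertices of degree at most $U$ are relabelled. By Lemma A.2 they have $o_p(m)$ endpoints, so $n_b'/n_b\to1$ and $w'\to w$. Also $\eta'-\eta$ is negligible, while $\log\lambda_b=O_p(\log m)$. In particular, $\xi'$ lies in the support of $\mathsf p$ with probability tending to one. Since $n!/\Gamma(\theta+n)\sim n^{1-\theta}$, the ratio of the second factors tends to one.

For the third factor, note that only free vertices change class. Let $F_C'(x)$ be the count $F_C(x)$ after relabelling. Lemmas A.2 and A.6 give $F_C=\omega\Lambda_C+O_\prec(m^{\alpha_\star/2})$. Also
$$
\Lambda_C'-\Lambda_C\prec\sum_{b\in C\text{ visible}}m^{\alpha_b-\gamma_b}\prec m^{\alpha_\star/2}.
$$
Given $\mathcal G_m$ and $\eta'$, the count $F_C'$ is binomial, with $\sum_{C'}F_{C'}=\omega\Lambda'+O_\prec(m^{\alpha_\star/2})$ trials and success probability $\Lambda_C'/\Lambda'$. Hence $F_C'=\omega\Lambda_C+O_\prec(m^{\alpha_\star/2})$ as well, and
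$$
n_C'-n_C=\sum_x|x|\{F_C'(x)-F_C(x)\}\prec m^{\alpha_\star/2}.
$$
We have $n_C=\mu_Cm+O_p(\sqrt m)$. For $n$ between $n_C$ and $n_C'$, increasing $n$ by one multiplies the class term in (13) by $\mu_Cm/(n+|C|)=1+O_p(m^{-1/2})$. As $\alpha_\star<1$, the ratio of the third factors tends to one.

The expectation of (12) thus tends to zero. Taking marginals, the law of the ordered visible exponents given $\mathcal G_m$ is close to $N(\hat\alpha,\hat\Sigma)$ in expected total variation. This normal law is a function of $\mathbf Y_m$. Averaging over the revealed information cannot increase the expected distance, which proves (a).

**Part (b).** Choose a smooth prior on a ball in $O$ on which the visible blocks and the order of the exponents are constant. By (a), the posterior of $\alpha_b$ is within $o_p(1)$ of $N(\hat\alpha_b,\hat\sigma_b^2)$ in total variation. This normal law gives any interval of length $2t\hat\sigma_b$ probability at most $\Pr\{|N(0,1)|\le t\}$.

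The prior average of $P_\psi(|\check\alpha_b-\alpha_b|>t\hat\sigma_b)$ is therefore at least $\Pr\{|N(0,1)|>t\}-o(1)$. The supremum over $O$ is at least this average. ∎
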